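# SECOND ORDER POWER OF LEAST EMPIRICAL RISK TESTS IN *LAD* AND QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare tests of a linear hypothesis in *LAD* and quantile regression. The standardized design is bounded, the errors are *iid* with a smooth positive density near the quantile, and this density is estimated from the $n^{2/3}$ smallest absolute residuals. At equal size, local power averaged over spheres of alternatives is expanded up to $o(n^{-1/2})$. The Lagrange multiplier and Wald tests tie. The likelihood ratio test beats both, by the equivalent of $\frac13\kappa r\sqrt n$ observations, and the gradient test beats them by $\frac12\kappa r\sqrt n$. Here $r^2$ is the critical value, and $\kappa$ depends neither on the error density nor on the alternative.

*Mathematics Subject Classification*: Primary 62F05; Secondary 62J05, 62G20.

*Key words and phrases*: convex minimization, least absolute deviations, tests of significance, local power, deficiency.

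**0. Introduction.** Niemiro (1993) derived analogs of the Lagrange multiplier (*LM*), Wald (*W*) and likelihood ratio (*LR*) tests for procedures which minimize a convex empirical risk. For least absolute deviations (*LAD*) these tests go back to Koenker and Bassett (1982); see also Bai, Rao and Yin (1990). In regression with *iid* errors, Niemiro's Theorem 4 makes the three statistics asymptotically equivalent, so it gives no reason to prefer any of them. We ask which one is best when the loss has a corner.

For smooth likelihoods there is no winner at order $n^{-1/2}$. None of the three tests dominates the others (Peers, 1971), and the same is true when the gradient test of Terrell (2002) is added (Lemonte and Ferrari, 2012). The differences of this order disappear when power is averaged over spheres of alternatives (Mukerjee, 1990).

We show that *LAD* and quantile regression behave differently. Suppose the design is bounded and the errors are *iid* with a smooth density. Then, at equal size, the averaged powers are ordered at order $n^{-1/2}$:

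$$LM = W < LR < \text{gradient}.$$

The order is the same for all such densities, all levels and all distances from the hypothesis, with or without nuisance parameters. The deficiencies, in the sense of Hodges and Lehmann (1970), grow like $\sqrt n$ and are given explicitly. The arithmetic mean of the two weakest statistics, *LM* and *W*, turns out to be as good as the gradient statistic. For *LAD* with symmetric errors we also show that critical values of the required accuracy can be computed without knowing the error distribution.

We know of no earlier analytical comparison of these tests beyond first order, but several related facts are known. Losses of order $\sqrt n$ occur for double exponential errors (Akahira and Takeuchi, 1995), where they come from a corner in the density. Deliberate smoothing improves quantile estimators (Falk, 1984) and estimating equations (Kaplan and Sun, 2017). Our results show that *LR* smooths implicitly, and by how much. The fluctuation of order $n^{-1/4}$ which causes the effect is that of Kiefer (1967).

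We borrow from Bickel, Chibisov and van Zwet (1981) the idea of computing a difference of powers from the likelihood ratio near the boundary of the critical region. Their argument concerns efficient tests, and ours are not efficient. We get around this by clipping the observations, which leaves the tests unchanged and makes the signs asymptotically efficient scores.

**1. Definitions and assumptions.** Consider the model

$$Y_i=\alpha_*^Tx_i+U_i,\qquad i=1,\dots,n,$$

where the $x_i\in\mathbb R^d$ are nonrandom and may depend on $n$. The dimension $d$ and a number $\tau\in(0,1)$ are fixed. Put $\sigma=\sqrt{\tau(1-\tau)}$ and $V=n^{-1}\sum x_ix_i^T$. We assume throughout:

- (A) $V$ is nonsingular and $x_i^TV^{-1}x_i\le C_0$ for all $i$ and $n$.
- (B) The $U_i$ are *iid* with a continuous distribution function $F$, which has three continuous derivatives near $0$. Moreover, $F(0)=\tau$ and $F'(0)>0$.

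Let $\psi(y)$ equal $\tau/\sigma$, $0$ or $(\tau-1)/\sigma$ according as $y>0$, $y=0$ or $y<0$. The empirical risk and its subgradient are

$$Q_n(\alpha)=\frac1n\sum_{i=1}^n(Y_i-\alpha^Tx_i)\,\psi(Y_i-\alpha^Tx_i),\qquad \partial Q_n(\alpha)=-\frac1n\sum_{i=1}^n x_i\,\psi(Y_i-\alpha^Tx_i).$$

The case $\tau=1/2$ is *LAD*. The second derivative of the risk at $\alpha_*$ is $\lambda V$, with $\lambda=F'(0)/\sigma$.

We test the hypothesis

(H) $\quad H\alpha_*=c$,

where $H$ is a $p\times d$ matrix of rank $p\ge1$. Let $\alpha_n$ minimize $Q_n$, and let $\dot\alpha_n$ minimize it subject to $H\alpha=c$. If a minimizer is not unique, take the centre of gravity of the set of minimizers. Estimate $\lambda$ by

$$\widehat\lambda=\frac{k}{2\sigma n\widehat h},\qquad k=\lfloor n^{2/3}\rfloor,$$

where $\widehat h$ is the $k$th smallest of the numbers $|Y_i-\alpha_n^Tx_i|$. This corresponds to a window of order $n^{-1/3}$, as recommended by Hall and Sheather (1988).

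With $M=HV^{-1}H^T$ and $A=V^{-1}H^TM^{-1}HV^{-1}$, the statistics are

$$R_n=n\,\partial Q_n(\dot\alpha_n)^TA\,\partial Q_n(\dot\alpha_n),\tag{LM}$$

$$W_n=n\widehat\lambda^2(H\alpha_n-c)^TM^{-1}(H\alpha_n-c),\tag{W}$$

$$2\widehat\lambda\Lambda_n=2\widehat\lambda n\,(Q_n(\dot\alpha_n)-Q_n(\alpha_n)),\tag{LR}$$

$$G_n=\widehat\lambda n\,\partial Q_n(\dot\alpha_n)^T(\dot\alpha_n-\alpha_n).\tag{G}$$

The first three are those of Niemiro (1993), and the last is the gradient statistic. To each we attach a probability measure $\nu$ on $[0,1]$ and its mean difference

$$\gamma=\iint|t-t'|\,\nu(dt)\,\nu(dt').$$

| statistic | $\nu$ | $\gamma$ |
|---|---|---|
| *LM* | unit mass at 0 | 0 |
| *W* | unit mass at 1 | 0 |
| *LR* | uniform distribution | 1/3 |
| *G* | masses 1/2 at 0 and 1 | 1/2 |

From now on, $T_n$ is any fixed convex combination of the four statistics. Its measure $\nu$ is the same combination of the four measures, $\gamma$ is computed from this $\nu$, and $\bar t=\int t\,\nu(dt)$. The test rejects (H) if $T_n>r^2$, and rejects with some nonrandom probability if $T_n=r^2$.

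Alternatives are indexed by

$$\delta=\sqrt n\,\lambda M^{-1/2}(H\alpha_*-c)\in\mathbb R^p.$$

We will see that the power depends on $\alpha_*$ only through $\delta$. Denote it by $\beta_n(\delta)$, and let $\bar\beta_n(\rho)$ be its average over the sphere $|\delta|=\rho$.

A sequence of events is *negligible* if its probability under (H) is $O(n^{-m})$ for every $m$. We write $X_n=O^*(c_n)$ if, for some constant $C$, we have $|X_n|\le c_n\log^Cn$ outside a negligible event. The same symbol is used for nonrandom $X_n$. We will often use Bernstein's inequality in the following form: a sum of independent centred variables, each bounded by $c_n$, with total variance at most $v_n$, is $O^*(\sqrt{v_n}+c_n)$. This remains true simultaneously for polynomially many such sums.

**2. Asymptotic representations.** We first simplify the model. Let $\alpha_0$ be the projection of $\alpha_*$ on $\{\alpha:H\alpha=c\}$ in the metric $V$. Replace $Y_i$ by $\lambda(Y_i-\alpha_0^Tx_i)$ and $x_i$ by $OV^{-1/2}x_i$, where $O$ is an orthogonal matrix whose last $p$ rows form $M^{-1/2}HV^{-1/2}$. The statistics do not change. We may therefore assume

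$$V=I,\qquad |x_i|^2\le C_0,\qquad F'(0)=\sigma,\qquad Y_i=U_i+n^{-1/2}\delta^Tx_i.\tag{1}$$

The hypothesis becomes $P\alpha_*=0$, where $P$ is the projection on the last $p$ coordinates. We identify its range with $\mathbb R^p$. Now $A=P$ and $\lambda=1$. In this section $\delta=0$.

LEMMA 1. *Let $z_i$ be bounded constants and*

$$E_n(t,a)=\sum_{i=1}^n z_i\big(\mathbf 1\{Y_i<t+a^Tx_i\}-F(t+a^Tx_i)\big).$$

*Uniformly for $(t,a)$ and $(t',a')$ in a fixed neighborhood of the origin,*

$$E_n(t,a)-E_n(t',a')=O^*\big(1+\sqrt{n(|t-t'|+|a-a'|)}\big),$$

*and $\#\{i:Y_i=t+a^Tx_i\}=O^*(1)$.*

P r o o f. For points of a grid of mesh $1/n$, the first bound is Bernstein's inequality. Rounding $(t,a)$ to a grid point $(t_0,a_0)$ changes the sum of the terms containing $F$ by $O(1)$. It changes an indicator only if $|Y_i-t_0-a_0^Tx_i|\le C/n$. The number of such $i$ has mean $O(1)$, so it is $O^*(1)$ simultaneously at all grid points. This proves both claims. ∎

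Pass to the local scale by setting

$$q(a)=nQ_n(n^{-1/2}a),\qquad S(a)=-\sqrt n\,\partial Q_n(n^{-1/2}a),\qquad \widehat a=\sqrt n\,\alpha_n,\qquad \dot a=\sqrt n\,\dot\alpha_n.$$

Then $-S(a)$ is a subgradient of $q$ at $a$. With $J_v(y)=\mathbf 1\{y<v\}-\mathbf 1\{y<0\}$, define

$$B(a)=-\frac1{\sigma\sqrt n}\sum_{i=1}^n x_i\big(J_{v_i}(Y_i)-\mathbb EJ_{v_i}(Y_i)\big),\qquad v_i=n^{-1/2}a^Tx_i.$$

By Lemma 1 and Taylor's formula for $F$, uniformly for $|a|,|a'|\le3\log n$,

$$S(a)=S(0)-a+B(a)+O^*(n^{-1/2}),\tag{2}$$

$$B(a)-B(a')=O^*(n^{-1/4}|a-a'|^{1/2}+n^{-1/2}),\qquad B(a)=O^*(n^{-1/4}).\tag{3}$$

Define $h$ by $F(h)-F(-h)=k/n$, so that $h\asymp n^{-1/3}$. Put

$$\zeta=k^{-1}\#\{i:|Y_i|\le h\}-1.$$

Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le1/k$ and $\zeta=O^*(n^{-1/3})$.

The vector $S(0)$ is discrete. For use in the proofs only, let $Z$ be a standard normal vector independent of the data, and set

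$$\widetilde S=S(0)+n^{-3/8}Z,\qquad s=P\widetilde S,\qquad b=(I-P)\widetilde S.$$

By Hoeffding's inequality, $|S(0)|$ and $|\widetilde S|$ are at most $\log n$ outside a negligible event.

Finally, let $\mathcal E$ be the event that all minimizers of $q$, constrained or not, lie in the ball $|a|\le2\log n$, and that $\widehat h\le3h/2$.

THEOREM 1. *The complement of $\mathcal E$ is negligible, and*

$$T_n=|s|^2+2s^T\int B(b+ts)\,\nu(dt)+2\bar t\,|s|^2\zeta+O^*(n^{-3/8}).$$

P r o o f. By (2) and (3), outside a negligible event we have $a^TS(a)<0$ on the sphere $|a|=2\log n$. By convexity, all the minimizers then lie in the ball.

Two subgradients of $q$ at the same point differ only through the zero residuals. By Lemma 1, it follows that $S(\widehat a)$ and $(I-P)S(\dot a)$ are $O^*(n^{-1/2})$. Now (2) shows that $\widehat a-b-s$ and $\dot a-b$ are $O^*(n^{-1/4})$. Applying (2) and (3) once more, we get, with errors $O^*(n^{-3/8})$,

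$$\widehat a\simeq b+s+B(b+s),\qquad \dot a\simeq b+(I-P)B(b),\qquad S(\dot a)\simeq s+PB(b).$$

The sign $\simeq$ keeps this meaning for the rest of the proof. It follows that

$$|PS(\dot a)|^2\simeq|s|^2+2s^TB(b),\qquad |P\widehat a|^2\simeq|s|^2+2s^TB(b+s),$$

$$S(\dot a)^T(\widehat a-\dot a)\simeq|s|^2+s^T\big(B(b)+B(b+s)\big).$$

The left-hand sides are $R_n$, $W_n/\widehat\lambda^2$ and $G_n/\widehat\lambda$.

For *LR*, put $v=\widehat a-\dot a=s+O^*(n^{-1/4})$. Then

$$\Lambda_n=\int_0^1v^TS(\dot a+tv)\,dt\simeq v^T(b+s-\dot a)-\tfrac12|v|^2+s^T\int_0^1B(b+ts)\,dt.$$

The first two terms add up to $\frac12|b+s-\dot a|^2-\frac12|b+s-\widehat a|^2$. This is $\frac12|s|^2+O^*(n^{-1/2})$, because $b-\dot a$ is orthogonal to $s$.

It remains to expand $\widehat\lambda$. Lemma 1 and Taylor's formula give, uniformly for $|t-h|\le n^{-1/2}$,

$$\#\{i:|Y_i-\alpha_n^Tx_i|\le t\}=k(1+\zeta)+2\sigma n(t-h)+O^*(n^{1/4}).$$

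Since $k\zeta=O^*(n^{1/3})$, the left-hand side crosses the level $k$ in this range of $t$. Hence $\widehat h\le3h/2$ outside a negligible event, and $2\sigma n(\widehat h-h)=-k\zeta+O^*(n^{1/4})$. As $2\sigma nh=k+O(1)$, we obtain

$$\widehat\lambda=1+\zeta+O^*(n^{-5/12}).$$

In each of the four statistics, $\widehat\lambda$ appears with exponent $2\bar t$. This proves the representation for them, and so for their convex combinations. ∎

Thus each statistic averages the fluctuation $B$ along the segment from $\dot a$ to $\widehat a$, and $\nu$ is the averaging measure.

**3. Comparison of the tests.** Let $\Pi(\varepsilon,\rho)$ be the power of the level $\varepsilon$ chi-square test with $p$ degrees of freedom at noncentrality $\rho^2$. In terms of the original design, put

$$\kappa=\frac{m_p}{2\sigma n}\sum_{i=1}^n(x_i^TAx_i)^{3/2},\qquad m_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+3)/2)}.$$

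Here $m_p$ is the mean of $|\theta_1|^3$ over the unit sphere of $\mathbb R^p$; in particular $m_1=1$. The constant $\kappa$ is bounded, by (A). The average of the $x_i^TAx_i$ is $p$, so Jensen's inequality gives $\kappa\ge m_pp^{3/2}/(2\sigma)$.

THEOREM 2. *Under* (A) *and* (B), *uniformly for $r$ and $\rho$ in compact subsets of $(0,\infty)$,*

$$\beta_n(0)=\mathbb P(\chi^2(p)>r^2)+O^*(n^{-3/8}),\tag{a}$$

$$\bar\beta_n(\rho)=\Pi\Big(\beta_n(0),\ \rho\sqrt{1+\gamma\kappa r/\sqrt n}\,\Big)+O^*(n^{-13/24}).\tag{b}$$

The proof is in the Appendix. The remainder in (b) is $o(n^{-1/2})$, and the first argument of $\Pi$ is the actual size of the test.

Now choose the critical values and the randomization so that all the tests have size $\varepsilon\in(0,1)$. By (a), the critical values tend to the upper $\varepsilon$-quantile of $\chi^2(p)$, which we again denote by $r^2$. Since $\partial\Pi/\partial\rho>0$, part (b) gives:

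COROLLARY 1. *For every $\rho>0$ and all sufficiently large $n$,*

$$\bar\beta_n^{\,G}(\rho)>\bar\beta_n^{\,LR}(\rho)>\max\big(\bar\beta_n^{\,LM}(\rho),\bar\beta_n^{\,W}(\rho)\big),$$

*and both gaps are of exact order $n^{-1/2}$. The averaged powers of $R_n$ and $W_n$ differ by $o(n^{-1/2})$. So do those of $G_n$ and $\frac12(R_n+W_n)$.* ∎

No convex combination improves on $G_n$ at this order, because

$$\gamma=2\int_0^1\nu[0,t]\,(1-\nu[0,t])\,dt\le\tfrac12.$$

If $p=1$, $\tau=1/2$ and the errors are symmetric, then $\beta_n(\delta)=\beta_n(-\delta)$. In that case Corollary 1 holds for the power itself, at every fixed $\delta\ne0$.

COROLLARY 2. *Suppose $V$ is the same for all sample sizes considered and $\kappa$ has a limit, also denoted by $\kappa$. Compare the size $\varepsilon$ test based on $T_n$ with the size $\varepsilon$ LM or W test based on $n'=n+(t+o(1))\sqrt n$ observations. Average both powers over the same values of $\alpha_*$, given by $|\delta|=\rho$ at sample size $n$. For large $n$, the first test is more powerful if $t<\gamma\kappa r$ and less powerful if $t>\gamma\kappa r$.*

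P r o o f. At sample size $n'$ these alternatives have radius $\rho\sqrt{n'/n}$. By Theorem 2(b), it is enough to compare $1+\gamma\kappa r/\sqrt n$ with $n'/n=1+(t+o(1))/\sqrt n$. ∎

So the deficiency of *LM* and *W* is asymptotically $\frac13\kappa r\sqrt n$ with respect to *LR*, and $\frac12\kappa r\sqrt n$ with respect to *G*.

To realize these gains one needs critical values which give the size up to $o(n^{-1/2})$. The next theorem, also proved in the Appendix, supplies them in an important case.

THEOREM 3. *Let two error distributions satisfy* (B), *with the same $\tau$ and the same value of $F''(0)/F'(0)^2$. Under* (A), *the sizes of the test under the two distributions differ by $O^*(n^{-7/12})$, uniformly for $r$ in compact subsets of $(0,\infty)$.*

COROLLARY 3. *Let $\tau=1/2$. Calibrate the test so that, for the given design, it has size $\varepsilon$ under standard normal errors. Then for every $F$ satisfying* (B) *and $F''(0)=0$, in particular for every symmetric such $F$,*

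$$\beta_n(0)=\varepsilon+o(n^{-1/2}),\qquad \bar\beta_n(\rho)=\Pi\Big(\varepsilon,\ \rho\sqrt{1+\gamma\kappa r/\sqrt n}\,\Big)+o(n^{-1/2}).\qquad ∎$$

This calibration involves no unknown quantity, so it can be carried out by simulation.

**4. Examples.** We specialize the constant $\kappa$ to regression versions of the first three examples of Niemiro (1993).

EXAMPLE 1 (One-way classification). Let $\tau=1/2$, and let the observations fall into $d\ge2$ classes, in proportions $\pi^1,\dots,\pi^d$ bounded away from zero. We test equality of the medians. Then *LM* is the median test and *LR* is the *LAD* analysis of variance. For an observation in class $j$ we have $x_i^TAx_i=1/\pi^j-1$, so

$$\kappa=m_{d-1}\sum_{j=1}^d\pi^j(1/\pi^j-1)^{3/2}.$$

For two equal classes $\kappa=1$. At level 5%, the median test then needs about $0.65\sqrt n$ additional observations to match *LR*, and $0.98\sqrt n$ to match *G*.

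EXAMPLE 2 (Location). Let $d=p=1$ and $x_i=1$. Then *LM* is the sign test and $\kappa=1/(2\sigma)$. For $\tau=0.9$ and level 5%, its deficiencies are about $1.09\sqrt n$ and $1.63\sqrt n$.

This example also gives an informal explanation of Theorem 2. The variables $S(0)$ and $S(a)$ have nearly equal variances, but their correlation is about $1-|a|/(2\sigma\sqrt n)$. Near the critical boundary, the test is governed by the $\nu$-average of $S(tr)$. Averaging multiplies the variance by about $1-\gamma r/(2\sigma\sqrt n)$, and leaves the response to a shift unchanged.

EXAMPLE 3 (Regression). For a random design with bounded regressors, a nonsingular second moment matrix and errors independent of the regressors, our results hold conditionally on the design, with probability one. For testing the slope when $x_i=(1,X_i)^T$ with *iid* $X_i$, the limit of $\kappa$ is

$$\frac{\mathbb E|X-\mathbb EX|^3}{2\sigma(\operatorname{Var}X)^{3/2}}.$$

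Assumption (B) excludes heteroscedastic errors, and also densities with a corner at the quantile. We make no claim for these cases, nor for other losses such as the perceptron criterion.

**Appendix.** We work in the form (1). Expectations refer to $\delta=0$ unless stated otherwise. Write $\phi_\Sigma$ for the density of $\mathrm N(0,\Sigma)$, and $\phi$ for the standard normal density of the appropriate dimension.

LEMMA 2. *Let $X_1,\dots,X_n$ be independent random vectors with $|X_i-\mathbb EX_i|\le Cn^{-1/2}$. Let their sum have mean $\mu$ and covariance matrix $\Sigma$, with eigenvalues in $[1/2,2]$. Put $K(t)=\sum\mathbb E\big(t^T(X_i-\mathbb EX_i)\big)^3$. If $Z$ is standard normal and independent of the $X_i$, then $\sum X_i+n^{-3/8}Z$ has density*

$$\phi_\Sigma(y-\mu)-\tfrac16K(\nabla)\phi_\Sigma(y-\mu)+O(n^{-3/4}),$$

*uniformly in $y$. The constant depends only on $C$ and the dimension.*

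P r o o f. Assume the $X_i$ are centred. For $|t|\le c_1\sqrt n$, with $c_1$ small, the logarithm of the characteristic function of their sum is

$$-\tfrac12t^T\Sigma t-\tfrac i6K(t)+O(|t|^4/n),$$

where $K(t)=O(|t|^3n^{-1/2})$. The characteristic function therefore equals

$$e^{-t^T\Sigma t/2}\big(1-\tfrac i6K(t)\big)+O\big(n^{-1}(|t|^4+|t|^6)e^{-|t|^2/8}\big).$$

Adding $n^{-3/8}Z$ multiplies it by $\exp(-n^{-3/4}|t|^2/2)=1+O(n^{-3/4}|t|^2)$. The integral of this factor over $|t|>c_1\sqrt n$ is smaller than any power of $n$. Fourier inversion completes the proof. ∎

P r o o f o f T h e o r e m 2. Put

$$\theta=s/|s|,\qquad u=|s|-r,\qquad \varphi_0=\mathbf 1\{u>0\}.$$

We compare our test with the reference test $\varphi_0$. Let $\varphi$ be the critical function of our test multiplied by $\mathbf 1_{\mathcal E}$.

*Step 1: the reference test.* Let $\beta(r,\rho)=\int_{|y|>r}\phi(y-\delta)\,dy$, where $|\delta|=\rho$. Put $t_i=n^{-1/2}\delta^Tx_i$.

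Under the alternative $\delta$, the variable $\psi(Y_i)$ takes its negative value with probability $F(-t_i)$. Expand this probability in $t_i$. Up to $O(1/n)$, the vector $PS(0)$ has mean $\delta+\mu_2(\delta)$, covariance matrix $I+\Sigma_1(\delta)$, and third central moments not depending on $\delta$. Here $\mu_2$ is a quadratic form and $\Sigma_1$ is linear. Their coefficients and the third moments are $O(n^{-1/2})$.

By Lemma 2, the density of $s$ is $\phi(y-\delta)+e_n(y,\delta)+O(n^{-3/4})$, where $e_n(y,\delta)$ is the value at $y-\delta$ of

$$-\mu_2(\delta)^T\nabla\phi+\tfrac12\operatorname{tr}\big(\Sigma_1(\delta)\nabla^2\phi\big)-\tfrac16K_0(\nabla)\phi,$$

and $K_0$ is the form $K$ at $\delta=0$. We have $e_n(-y,-\delta)=-e_n(y,\delta)$. Integrate over the ball $|y|\le r$ and average over $|\delta|=\rho$. The term $e_n$ cancels, so

$$\text{the averaged power of }\varphi_0\text{ is }\beta(r,\rho)+O(n^{-3/4}).\tag{4}$$

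This includes the case $\rho=0$.

*Step 2: clipping.* Let $Y_i'$ be the point of $[-2h,2h]$ nearest to $Y_i$. For large $n$ and $|a|\le3\log n$, we have $n^{-1/2}|a^Tx_i|<h/2$. On this ball, clipping changes $q$ only by an additive constant. It changes neither $S(\cdot)$ nor the absolute residuals which are at most $3h/2$, and the other absolute residuals stay above $3h/2$.

By convexity and our rule for selecting minimizers, $\mathcal E$ and $\varphi$ are therefore determined by the $Y_i'$. The test $\varphi_0$ is determined by the $Y_i'$ and $Z$.

The likelihood ratio of the clipped sample is $L_\delta=\prod l_{t_i}(Y_i')$, where

$$l_t(y)=\frac{F'(y-t)}{F'(y)}\quad(|y|<2h),\qquad l_t(-2h)=\frac{F(-2h-t)}{F(-2h)},\qquad l_t(2h)=\frac{1-F(2h-t)}{1-F(2h)}.$$

By (B), $l_t(y)=1+t\ell(y)+O(t^2)$ uniformly, with $\ell$ bounded. Since $\mathbb El_t=1$, we have $\mathbb E\ell=0$ and $\mathbb EL_\delta^2=O(1)$. By the Cauchy–Schwarz inequality, negligible events contribute less than any power of $n$ to expectations weighted by $L_\delta$. In particular, the factor $\mathbf 1_{\mathcal E}$ does not affect the expansion of the power.

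Using $F(0)=\tau$ and $F'(0)=\sigma$, we find

$$\ell=\psi+\omega+O(h),\qquad\text{where}\quad\omega(y)=(\ell_0-\psi(y))\mathbf 1\{|y|<2h\},\quad \ell_0=-F''(0)/\sigma.$$

Hence $\mathbb E\ell^2=1+O(h)$. Define

$$N=n^{-1/2}\sum_{i=1}^nx_i\big(\omega(Y_i)-\mathbb E\omega(Y_i)\big)=O^*(n^{-1/6}).$$

The variable $\log l_t(Y_i')$ has mean $-\frac12t^2\mathbb E\ell^2+O(|t|^3)$. After centring, it equals $t\ell(Y_i')$ plus a centred term of size $O(t^2)$. Bernstein's inequality now gives

$$\log L_\delta=\delta^T(s+N)-\tfrac12\rho^2+O^*(n^{-1/3}),\tag{5}$$

with constants uniform for bounded $\delta$.

*Step 3: the boundary layer.* For $|b|\le\log n$ and a unit vector $\theta\in\mathbb R^p$, define

$$\xi(b,\theta)=\theta^T\int B(b+tr\theta)\,\nu(dt)+\bar t\,r\zeta.$$

This is $O^*(n^{-1/4})$ uniformly in $(b,\theta)$. By Theorem 1, $T_n=|s|^2+O^*(n^{-1/4})$. So there is $\eta_1=n^{-1/4}\log^{C_1}n$ such that, outside a negligible event, $\sup|\xi|\le\eta_1$, and $\varphi=\varphi_0$ whenever $|u|>\eta_1$.

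If $|u|\le\eta_1$, then Theorem 1 and (3) give

$$T_n-r^2=2r(u+\xi)+O^*(n^{-3/8}).$$

Hence there is $\eta_2=n^{-3/8}\log^{C_2}n$ such that, outside a negligible event,

$$\big|\varphi-\mathbf 1\{u+\xi>0\}\big|\le\mathbf 1\{|u|\le\eta_1,\ |u+\xi|\le\eta_2\}.\tag{6}$$

Let $\mathcal N$ be the $\sigma$-field which records which $Y_i$ lie in $(-2h,2h)$, together with their values. The vector $N$ and the function $\xi(\cdot,\cdot)$ are $\mathcal N$-measurable.

Given $\mathcal N$, the remaining $\psi(Y_i)$ are independent, with mean $O(h)$ and variance $1+O(h)$. The conditional mean of $S(0)$ is a sum of independent centred terms of total variance $O(h)$, so it is $O^*(n^{-1/6})$. Only $O^*(nh)$ observations are recorded, so the conditional covariance matrix is $I+O^*(n^{-1/3})$. By Lemma 2, the conditional density of $\widetilde S$ is $\phi(y)+O^*(n^{-1/6})$, uniformly in $y$.

Let $d\theta$ be the uniform probability on the unit sphere, and let $f_p$ be the density of $\sqrt{\chi^2(p)}$. For $|u|\le\eta_1$, the conditional density of $(b,\theta,u)$ with respect to $db\,d\theta\,du$ is then

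$$\phi(b)f_p(r)+O^*(n^{-1/6}).\tag{7}$$

If $p=d$, the variable $b$ is absent. The ball $|b|\le\log n$ has volume $O^*(1)$. Therefore

$$\mathbb E|\varphi-\varphi_0|=O^*(n^{-1/4}),\tag{8}$$

and the event on the right of (6) has probability $O^*(n^{-3/8})$.

Write $\langle\cdot\rangle$ for integration with respect to $\phi(b)\,db\,d\theta$ over $|b|\le\log n$. Use (6), (7) and the identities

$$\int_{-\xi}^0du=\xi,\qquad\int_{-\xi}^0(u+y)\,du=\xi y-\tfrac12\xi^2.$$

Since $\mathbb E\xi(b,\theta)=0$ for fixed $(b,\theta)$, we obtain

$$\mathbb E(\varphi-\varphi_0)=f_p(r)\langle\mathbb E\xi\rangle+O^*(n^{-3/8})=O^*(n^{-3/8}),\tag{9}$$

$$\mathbb E(\varphi-\varphi_0)(u+\theta^TN)=f_p(r)\big\langle\mathbb E(\xi\,\theta^TN-\tfrac12\xi^2)\big\rangle+O^*(n^{-13/24}).\tag{10}$$

In (10), the factor $u+\theta^TN$ is $O^*(n^{-1/6})$ on the layer. So the error coming from (6) is $O^*(n^{-3/8-1/6})$, and the error coming from (7) is $O^*(n^{-1/4-1/6-1/6})$. Exceptional events can be removed or restored freely, because $\xi$ and $N$ are bounded by a power of $n$.

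Part (a) follows from (4) and (9).

*Step 4: second moments.* For $|v|,|v'|\le h$, direct integration gives

$$\operatorname{cov}\big(J_v(Y_i),J_{v'}(Y_i)\big)=\tfrac\sigma2\big(|v|+|v'|-|v-v'|\big)+O(v^2+v'^2),$$

$$\operatorname{cov}\big(-J_v(Y_i),\omega(Y_i)\big)=\tfrac12|v|+\big(\tau-\tfrac12-\sigma\ell_0\big)v+O(h|v|).$$

Fix $(b,\theta)$, and put $\|a\|=n^{-1}\sum(\theta^Tx_i)^2|a^Tx_i|$. Summing over $i$, we get for $|a|,|a'|\le3\log n$

$$\mathbb E\,\theta^TB(a)\,\theta^TB(a')=\frac{\|a\|+\|a'\|-\|a-a'\|}{2\sigma\sqrt n}+O^*(n^{-1}),$$

$$\mathbb E\,\theta^TB(a)\,\theta^TN=\frac{\|a\|}{2\sigma\sqrt n}+\frac{\tau-\frac12-\sigma\ell_0}{\sigma n^{3/2}}\sum_{i=1}^n(\theta^Tx_i)^2a^Tx_i+O^*(n^{-5/6}).$$

Take $a=a_t=b+tr\theta$. The sum in the last display changes sign under $(b,\theta)\mapsto(-b,-\theta)$, so it disappears under $\langle\cdot\rangle$.

The terms containing $\zeta$ do not contribute either. Indeed, $\theta^T\mathbb E\zeta N$ is odd in $\theta$. Also $\mathbb E\zeta^2=O(n^{-2/3})$, and $\mathbb E|\zeta\,\theta^TB(a)|=O^*(n^{-7/12})$ by the Cauchy–Schwarz inequality.

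In what remains of $\mathbb E(\xi\,\theta^TN-\frac12\xi^2)$, the two terms containing $\int\|a_t\|\,\nu(dt)$ cancel. We are left with

$$\frac1{4\sigma\sqrt n}\iint\|a_t-a_{t'}\|\,\nu(dt)\,\nu(dt')=\frac{\gamma r}{4\sigma\sqrt n}\cdot\frac1n\sum_{i=1}^n|\theta^Tx_i|^3,$$

which does not depend on $b$. Since $\int|\theta^Tx|^3\,d\theta=m_p|Px|^3$, formula (10) becomes

$$\mathbb E(\varphi-\varphi_0)(u+\theta^TN)=f_p(r)\,\frac{\gamma\kappa r}{2\sqrt n}+O^*(n^{-13/24}).\tag{11}$$

*Step 5: conclusion.* Let $g(r)$ be the average of $\exp(r\delta^T\theta-\rho^2/2)$ over $|\delta|=\rho$; it does not depend on $\theta$. By symmetry, the average of $\delta\exp(r\delta^T\theta-\rho^2/2)$ is $g'(r)\theta$. For $|u|\le\eta_1$, formula (5) gives

$$L_\delta=e^{r\delta^T\theta-\rho^2/2}\big(1+u\,\delta^T\theta+\delta^TN\big)+O^*(n^{-1/3}).$$

Multiply by $\varphi-\varphi_0$, take expectations and average over $\delta$. By (8), the error is $O^*(n^{-7/12})$. Together with (4) and (11), this yields

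$$\bar\beta_n(\rho)=\beta(r,\rho)+g(r)\big(\beta_n(0)-\beta(r,0)\big)+g'(r)f_p(r)\frac{\gamma\kappa r}{2\sqrt n}+O^*(n^{-13/24}).\tag{12}$$

Now $\Pi(\beta(r,0),\rho)=\beta(r,\rho)$ and $\partial\beta(r,\rho)/\partial r=-g(r)f_p(r)$. Hence $\partial\Pi/\partial\varepsilon=g(r)$ at the point $(\beta(r,0),\rho)$. By the divergence theorem,

$$\rho\,\frac{\partial\beta(r,\rho)}{\partial\rho}=\int_{|y|\le r}\delta^T\nabla\phi(y-\delta)\,dy=g'(r)f_p(r).$$

Thus (12) is the first order Taylor expansion, at that point, of the expression in part (b). By (a), the second order terms are $O^*(n^{-3/4})$. ∎

P r o o f o f T h e o r e m 3. Scale both distributions, $F$ and $F_1$, as in (1). Their values and first two derivatives at $0$ then coincide. Clip the observations at $\pm2h$, with $h$ defined from $F$. Let $L$ be the likelihood ratio of the clipped sample under $F_1$ with respect to $F$.

Each factor of $L$ has mean 1. It equals $1+O(h^2)$ inside the interval and $1+O(h^3)$ at the endpoints, so its variance is $O(h^5)$. As $nh^5=O(n^{-2/3})$, we get $\mathbb EL^2=O(1)$. Bernstein's inequality applied to $\log L$ gives $L-1=O^*(n^{-1/3})$.

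The test $\varphi_0$ depends only on the signs and on $Z$, so $\mathbb E\varphi_0(L-1)=0$. Up to terms smaller than any power of $n$, the difference of the sizes is therefore

$$\mathbb E\varphi(L-1)=\mathbb E(\varphi-\varphi_0)(L-1).$$

By (8), this is $O^*(n^{-1/4-1/3})=O^*(n^{-7/12})$. ∎
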